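\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{Learning Dynamics of Restricted Boltzmann Machines:\\ Global Convergence and the Covering of Clustered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum likelihood training of a binary Restricted Boltzmann Machine (RBM) with $N$ visible and $\kappa N$ hidden units, for any fixed $\kappa>0$. Training is by gradient ascent from small random parameters, with small weight decay and small noise.

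We first prove global convergence for arbitrary data. Outside a set of times whose length does not depend on $N$, the machine satisfies the Pythagorean inequality of an information projection, up to a small error per site, against every RBM whose weight matrix has bounded Frobenius norm and whose biases are of order one. The number of training samples needed does not depend on $N$ either.

We then determine which data are learned. The generated distribution approaches the data in the normalized Hamming transport distance if and only if the data can be approximated by mixtures of boundedly many product distributions.

For a finite mixture, the states of the trained machine are approximate mean-field fixed points. They sit on the clusters and carry the correct weights, and spurious states have vanishing total weight. This establishes, for noisy training, the clustering picture proposed by Decelle, Fissore and Furtlehner.
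\end{abstract}

\section{Introduction}
The Restricted Boltzmann Machine (RBM)~\cite{Smolensky} is an Ising model on a bipartite graph, with one layer carrying the data and one layer of latent variables. It is trained by gradient ascent on the log likelihood, usually with a Monte Carlo estimate of the gradient~\cite{CD,PCD}. The likelihood is not concave, and one would like to know what distribution the trained machine generates.

Decelle, Fissore and Furtlehner~\cite{DFF} proposed an answer for two layers of proportional sizes. They modelled the weights as a low rank matrix plus a Gaussian bulk and derived effective learning equations. From these they concluded that learning stops when each cluster of the data is represented by a mean-field state of the machine. They left open why training should reach such a covering, and suspected that hidden biases transverse to the condensed modes are involved. Decelle and Furtlehner later found that standard training can fail on clustered data~\cite{DF}. They gave two reasons: sampling is hindered by first order transitions, and hidden units get trapped behind barriers created by the clusters.

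Rigorous results concern other regimes. Xu, Krzakala and Zdeborov\'a~\cite{XKZ} obtain the asymptotics of gradient descent for a bounded number of hidden units and spiked covariance data. Khoo and Pan~\cite{KP} treat variational inference for certain Ising targets, with a width polynomial in the dimension. The first phase transitions met in training are described in~\cite{Cascade}, and Langevin training of spherical machines is solved in~\cite{Spherical}, both by methods of statistical physics.

The log likelihood is a concave function of the distribution of the hidden units~\cite{Ping,DF}; see~\cite{EBM,Dual} for shallow energy-based models. For feed-forward networks this property gives global convergence of noisy gradient descent~\cite{MMN,NWS,Chizat}. At finite width the error in that theory is the curvature of the loss divided by the number of units~\cite{CRW,Nitanda}. Two difficulties arise for an RBM. First, a machine that covers several clusters is at phase coexistence, where the curvature is as large as the number of units, so this error is of order one at any width. Second, the likelihood per site does not detect the covering. A model that gives $99\%$ of its mass to a spurious state loses only $\log 100$ in a log likelihood of order $N$.

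We overcome both difficulties. Let $P$ be the data distribution, $Q_t$ the distribution generated at time $t$, and $D$ the Kullback--Leibler divergence. We show that at most times, simultaneously for all RBMs $Q_*$ of bounded norm,
\begin{equation}\label{eq:intro}
D(P\|Q_t)+D(Q_t\|Q_*)\le D(P\|Q_*)+\varepsilon N .
\end{equation}
Without the error term, this is the Pythagorean inequality for the projection on a log-convex family~\cite{CM}. It contains global optimality of the likelihood. Its second term is an average over generated samples, and this is what lets us identify the states of the machine and their weights. To our knowledge, neither conclusion was known for layers of proportional sizes.

The proof does not construct a mean-field limit. It starts from the principle that small entropy production forces local equilibrium~\cite{Holley,GPV,LSD}. The main new step counts hidden units along a path that crosses a barrier, and shows that few units can stay on the wrong side. The count uses a change of variables in the spirit of Kesten's pattern argument~\cite{Kesten}. The use of Gaussian width to control the set of magnetizations follows Eldan~\cite{Eldan}.

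Section~\ref{sec:rbm} defines the model and the learning rule. Section~\ref{sec:static} studies a group of hidden units in local equilibrium. Section~\ref{sec:dyn} proves~\eqref{eq:intro} (Theorem~\ref{thm:main}). Section~\ref{sec:data} characterizes the data that are learned (Theorem~\ref{thm:learn}) and matches states with clusters (Corollary~\ref{cor:states}). The Appendix gives a discrete version that runs in time polynomial in $N$.

\section{The RBM and its noisy learning procedure}\label{sec:rbm}
Fix $\kappa>0$ and let $n=\lceil\kappa N\rceil$. The visible and hidden configurations $s\in\{\pm1\}^N$ and $h\in\{\pm1\}^n$ have joint law
\[
Q(s,h)\propto\exp\bigl(s\cdot Wh-\eta\cdot s-\theta\cdot h\bigr).
\]
Given $h$, the $s_i$ are independent, with mean vector $m(h)=\tanh(Wh-\eta)$. Let $W_j$ be the $j$th column of $W$, and put
\[
\xi_j=(\sqrt N\,W_j,\theta_j)\in\R^{N+1},\qquad x=x(s)=(s/\sqrt N,-1),\qquad |x|^2=2 .
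\]
Here $|\cdot|$ is the Euclidean norm. We write $\Xi$ for the matrix with columns $\xi_j$ and $\Theta=(\Xi,\eta)$, so that $|\Theta|^2=N\|W\|_F^2+|\theta|^2+|\eta|^2$. With $\phi=\log\cosh$, the visible marginal is
\[
Q_\Theta(s)=\frac{e^{F_\Theta(s)}}{Z},\qquad F_\Theta(s)=\sum_{j=1}^n\phi(\xi_j\cdot x)-\eta\cdot s .
\]
A machine with finitely many singular values of order one, and biases of order one, has $|\Theta|^2=O(N)$.

Let $P$ be any distribution on $\{\pm1\}^N$, and let $\hat P$ be the empirical law of $M$ independent samples from it. The loss and its penalized version are
\[
\Phi(\Theta)=-\E_{\hat P}\log Q_\Theta\ge0,\qquad \cH(\Theta)=\Phi(\Theta)+\tfrac\lambda2|\Theta|^2 .
\]
Learning with weight decay $\lambda$ and noise level $\tau$ is the diffusion
\begin{equation}\label{eq:sde}
\begin{aligned}
dW&=-\alpha(\nabla_W\Phi+\lambda NW)\,dt+\sqrt{2\alpha\tau}\,dB^W,\\
d\theta&=-(\nabla_\theta\Phi+\lambda\theta)\,dt+\sqrt{2\tau}\,dB^\theta,\\
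d\eta&=-(\nabla_\eta\Phi+\lambda\eta)\,dt+\sqrt{2\tau}\,dB^\eta ,
\end{aligned}
\end{equation}
with independent Brownian motions. Any rate $\alpha\ge1/N$ is allowed. The choice $\alpha=1$ gives equal learning rates, as in~\cite{DFF}, and $\alpha=1/N$ puts the singular values on the time scale of the biases. In the variables $\Theta$, \eqref{eq:sde} is the Langevin dynamics of $\cH$, with mobility $\alpha N\ge1$ for the weights and $1$ for the biases. The initial law is $\gamma=\mathsf N(0,\sigma^2\mathrm{Id})$, where $\sigma^2=\tau/\lambda$.

We use the abbreviations
\[
\beta=1/\tau,\qquad R=3/\lambda,\qquad\delta=\lambda^2,\qquad k=\lceil e^{14\beta R}\rceil ,
\]
and assume throughout that
\begin{equation}\label{eq:par}
0<\lambda\le\lambda_0(\kappa),\qquad 0<\tau\le\lambda^{20},\qquad M\ge\lambda^{-4},\qquad N\ge k^2 .
\end{equation}
Thus $\sigma\le\lambda^{19/2}$ and $\beta\delta^2\ge\lambda^{-16}$. The letters $C,c$ denote positive constants that depend only on $\kappa$, and $\lambda_0$ is chosen last. The exponents are not optimized.

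We use standard Gaussian estimates from~\cite{LT,Vershynin}. The Gaussian width of a set $S$ is $\E\sup_{y\in S}g\cdot y$, with $g$ standard normal. By Sudakov's inequality, an $\varepsilon$-separated subset of a set of width $w$ has at most $e^{Cw^2/\varepsilon^2}$ points.

\section{Static properties of the hidden layer}\label{sec:static}
In this section the training sample is fixed. Given $\Theta$, write $Q=Q_\Theta$ and define two potentials on $\R^{N+1}$:
\[
U(a)=\E_Q\,\phi(a\cdot x)-\E_{\hat P}\,\phi(a\cdot x),\qquad V(a)=U(a)+\tfrac\lambda2|a|^2 .
\]
Then $\nabla_{\xi_j}\Phi=\nabla U(\xi_j)$. We have $U(0)=0$, $|\nabla U|\le3$ and $\|\nabla^2U\|_\op\le2$. Hence $V$ attains its minimum in the ball $|a|\le R$, and it is $6$-Lipschitz there. We call unit $j$ \emph{trapped} if
\[
U(\xi_j)>\min V+150\lambda .
\]
Our aim is to show that few units are trapped. The potential is random, and it can change by an amount of order one when a single unit moves.

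\subsection{The ensemble generated by learning}
Let $\pi\propto e^{-\beta\cH}$ be the invariant law of~\eqref{eq:sde}, and let $\pi_j$ be the conditional law of $\xi_j$ under $\pi$ given all other parameters. Call a matrix with $N+1$ rows \emph{regular} if it can be written as $A+G$, where every column of $A$ has norm at most $R$ and $\|G\|_\op\le(4+\sqrt\kappa)\sigma\sqrt N$. Deleting columns preserves regularity.

\begin{lem}\label{lem:bulk}
\textup{(a)} For every $t$ we have $\Xi_t=A+G$, where $|A_j|\le R$ for all $j$ and the entries of $G$ are i.i.d.\ $\mathsf N(0,\sigma^2)$. Hence $\E\|G\|_\op\le C\sigma\sqrt N$, and $\Xi_t$ is regular with probability at least $1-e^{-N/2}$.

\textup{(b)} For all values of the other parameters and every law $\mu$,
\[
D(\mu\|\pi_j)\le e^{C\beta R}\int|\nabla\log(\mu/\pi_j)|^2d\mu .
\]
Moreover $\pi_j$ is the law of a sum $v+G_j$ with $|v|\le R$ and $G_j\sim\mathsf N(0,\sigma^2\mathrm{Id})$.

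In both decompositions the summands may be dependent.
\end{lem}
\begin{proof}
(a) Let $G$ solve~\eqref{eq:sde} without the term $\Phi$, with the same initial condition and noise. It is a stationary Ornstein--Uhlenbeck process. On a group of coordinates with mobility $d$, the difference $\xi_j-G_j$ equals $-\int_0^t d\,e^{-\lambda d(t-u)}\nabla\Phi(\Theta_u)\,du$. The weight part and the bias part of $\nabla_{\xi_j}\Phi$ each have norm at most $2$, so $|A_j|\le2\sqrt2/\lambda$. The rest is the usual bound on the norm of a Gaussian matrix.

(b) Theorem 1.4 of~\cite{BP} states the following. If $V_0$ is $\sigma^{-2}$-strongly convex and $V_1$ is $L$-Lipschitz, then the law proportional to $e^{-V_0-V_1}$ is the image of the standard Gaussian under a map with Lipschitz constant $\sigma\exp(L^2\sigma^2/2+2L\sigma)$. Here $L=3\beta$ and $L^2\sigma^2=3\beta R$. The first claim now follows from the Gaussian logarithmic Sobolev inequality. In particular, the Langevin dynamics for $\pi_j$ started from $\mathsf N(0,\sigma^2\mathrm{Id})$ converges in law to $\pi_j$. It decomposes as in (a), and a weak limit point of the pair of summands gives the second claim.
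\end{proof}

So $W$ is always an i.i.d.\ Gaussian bulk plus a matrix of Frobenius norm at most $CR$. This is a form of the ensemble assumed in~\cite{DFF}, with no hypothesis on the singular vectors.

Let $A$ have at most $n$ columns, each of norm at most $R$, and let $A'$ consist of its first $N$ rows. Define
\begin{equation}\label{eq:y}
y(h)=x\bigl(\tanh(N^{-1/2}A'h-\eta)\bigr).
\end{equation}
Since $|y(h)-y(h')|\le|A'(h-h')|/N$, the Sudakov--Fernique inequality gives
\begin{equation}\label{eq:width}
\E\max_h g\cdot y(h)\le\frac1N\sum_j\E|g\cdot A'_j|\le CR .
\end{equation}

\begin{lem}\label{lem:few}
If $\Xi$ is regular, there is a set of at most $e^{CR^2/\sigma^2}$ vectors in $[-1,1]^N$ such that every $m(h)$ is within distance $C\sigma\sqrt N$ of one of them.
\end{lem}
\begin{proof}
We have $|x(m(h))-y(h)|\le\|G\|_\op\sqrt n/N\le C\sigma$. Take a maximal $\sigma$-separated subset of $\{y(h)\}$, and apply~\eqref{eq:width} and Sudakov's inequality.
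\end{proof}

\subsection{Types of hidden units}
For the rest of this section, fix a set $\cB$ of hidden units with $k\le|\cB|\le2k$. Freeze $\eta$ and the units outside $\cB$, and assume that the latter form a regular matrix. Fix one decomposition $A+G$ of this matrix and define $y(h)$ by~\eqref{eq:y}. Thus $y$ does not depend on the units in $\cB$.

Let $\rho$ be any law of $(\xi_j)_{j\in\cB}$. Let $\rho^j$ be the law obtained from $\rho$ by resampling $\xi_j$ from $\pi_j$. We assume \emph{local equilibrium}:
\begin{equation}\label{eq:loc}
\omega=\sum_{j\in\cB}\TV(\rho,\rho^j)\le e^{-\beta}.
\end{equation}

To classify units in a way that does not depend on $N$, we use the seminorm
\[
\|v\|=\max_h|v\cdot y(h)|+\bigl(\E_{\hat P}(v\cdot x)^2\bigr)^{1/2}.
\]
It satisfies $\|v\|\le3|v|$. By~\eqref{eq:width} it also satisfies $\E\|g\|\le CR$.

\begin{lem}\label{lem:net}
There is a subset $\cN$ of the ball $|a|\le R$, with $\log|\cN|\le C\lambda^{-14}$, that has the following properties.

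\textup{(a)} For every $|v|\le R$ there is $a\in\cN$ such that $\|v-a\|\le4\delta$, $|a|\le|v|+\delta$, and $\lambda(b-a)\cdot(v-a)\le9\delta$ for all $b\in\cN$.

\textup{(b)} Say that $\xi$ has \emph{type} $a\in\cN$ if, for all $b\in\cN$, it belongs to
\[
\cD_{ab}=\{\xi:\ \|\xi-a\|\le5\delta,\ \ \lambda(b-a)\cdot(\xi-a)\le10\delta\}.
\]
Under $\rho$, each unit of $\cB$ has a type with probability at least $1-2\delta$.
\end{lem}
\begin{proof}
Let $\cK$ be the compact symmetric convex set with support function $(R^2/\delta)\|\cdot\|$. Its Gaussian width is at most $CR^3/\delta$. Let $\cN$ be a maximal $\delta$-separated subset of $\cK\cap\{|a|\le R\}$, for the Euclidean distance. Then $\log|\cN|\le CR^6/\delta^4\le C\lambda^{-14}$.

(a) Let $p$ be the Euclidean projection of $v$ on $\cK$, so that $(v-p)\cdot(b-p)\le0$ for all $b\in\cK$. Since $0\in\cK$, both $|p|$ and $|v-p|$ are at most $|v|$. Maximizing over $b$ gives
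\[
(R^2/\delta)\|v-p\|\le(v-p)\cdot p\le R^2 .
\]
Choose $a\in\cN$ with $|a-p|\le\delta$. The first two claims follow. For the third,
\[
(b-a)\cdot(v-a)=(b-p)\cdot(v-p)+(p-a)\cdot(v-p)+(b-a)\cdot(p-a)\le3R\delta .
\]

(b) Under $\rho^j$ write $\xi_j=v+G_j$ as in Lemma~\ref{lem:bulk}(b). By Markov's inequality, $\|G_j\|\le\delta^2/R^2$ except with probability $C\sigma R^3/\delta^2\le\delta$. In that case $(b-a)\cdot G_j\le2\delta$ for all $a,b\in\cK$, so $\xi_j$ has the type given by (a). Passing from $\rho^j$ to $\rho$ costs at most $\omega\le\delta$.
\end{proof}

\subsection{Transverse fields}
A unit of type $a$ is at Euclidean distance about $\sigma\sqrt N$ from $a$, and $Q$ depends on that unit. We need to know that $Q$ does not align with the difference.

\begin{lem}\label{lem:trans}
With $\rho$-probability at least $1-\delta$, the following holds. For all $j\in\cB$ and all $a,v$ of Euclidean norm at most $R$,
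\begin{align*}
\|\xi_j-a\|\le5\delta\ &\Longrightarrow\ |U(\xi_j)-U(a)|\le7\delta\ \text{ and }\ |\nabla U(\xi_j)-\nabla U(a)|\le10\delta,\\
\|v-a\|\le4\delta\ &\Longrightarrow\ |U(v)-U(a)|\le6\delta .
\end{align*}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:bulk}(b) and~\eqref{eq:loc}, all $j\in\cB$ satisfy $|\xi_j|\le2\sigma\sqrt N$, except with probability $2ke^{-cN}+\omega$. Assume that they do.

Let $Q_j$ be the law of $(s,(h_l)_{l\ne j})$ in the machine with unit $j$ removed, and let $m_j(h)$ be its conditional magnetization. The vector $e_j(h)=x(m_j(h))-y(h)$ does not depend on $\xi_j$. Since $N\ge k^2$,
\[
|e_j(h)|\le\frac1N\Bigl(\|G\|_\op\sqrt n+\sum_{l\in\cB\setminus\{j\}}|\xi_l|\Bigr)\le\zeta,\qquad\text{where }\zeta=C\sigma .
\]
Put $Y_j(h)=(|\xi_j\cdot e_j(h)|-\zeta R)_+/(2\sigma\zeta)$. Fix any values of the other units for which $\max_h|e_j(h)|\le\zeta$, and draw $\xi_j=v+G_j$ from $\pi_j$. Then $Y_j\le|G_j\cdot e_j|/(2\sigma\zeta)$, so $\E_{Q_j}e^{Y_j^2}$ has mean at most $\sqrt2$. By Markov's inequality and~\eqref{eq:loc}, we may also assume that
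\[
\E_{Q_j}e^{Y_j^2}\le k^2\qquad\text{for all }j\in\cB ,
\]
at the cost of a further probability $4/k+\omega$. The total excluded probability is at most $\delta$.

Define $\psi(v)=\E_Q|v\cdot(x-y(h))|$. Given $h$, the variance of $v\cdot x$ is at most $|v|^2/N$. Also $|x(m(h))-x(m_j(h))|\le|\xi_j|/N$. Hence
\[
\psi(v)\le3|v|/\sqrt N+\E_Q|v\cdot e_j(h)| .
\]
For $|v|\le R$ this gives $\psi(v)\le C\sigma R\le\delta$.

Now suppose that $\|\xi_j-a\|\le5\delta$ with $|a|\le R$, so that $\|\xi_j\|\le4R$. After summing over $h_j$, the density of $Q$ with respect to $Q_j$ is $\cosh(\xi_j\cdot x)/\E_{Q_j}\cosh(\xi_j\cdot x)\le e^{|\xi_j\cdot x|}$. The variational formula for relative entropy therefore gives
\[
\E_QY_j^2\le\E_Q|\xi_j\cdot x|+2\log k\le4R+\psi(\xi_j)+30\beta R .
\]
Since $\sigma^2\beta R=R^2/3$, we obtain
\[
\psi(\xi_j)\le6\sigma+\zeta R+2\sigma\zeta(\E_QY_j^2)^{1/2}\le C\sigma R+C\sigma^2\sqrt{\psi(\xi_j)} .
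\]
Thus $\psi(\xi_j)\le C\sigma R\le\delta$.

Finally, for any two vectors $u,a$ we have
\[
(\E_Q+\E_{\hat P})|(u-a)\cdot x|\le\|u-a\|+\psi(u)+\psi(a).
\]
The claims follow because $\phi$ and $\phi'$ are $1$-Lipschitz and $|x|=\sqrt2$.
\end{proof}

\subsection{Counting units across a barrier}
When one unit moves by $\delta$, its effect on $Q$ changes the energy only by $O(\delta^2)$. Detailed balance then relates the numbers of units at two neighbouring positions to the current potential $V$. We chain this relation along a segment.

\begin{prop}\label{prop:block}
Under~\eqref{eq:loc}, the expected fraction of trapped units in $\cB$ is at most $C\delta$.
\end{prop}
\begin{proof}
Fix $a,b\in\cN$. Put $r=\lceil2R/\delta\rceil$ and $v=(b-a)/r$, so that $|v|\le\delta$. For $0\le i\le r$ let $a_i=a+iv$ and $\cD_i=\cD_{ab}+iv$. Let $n_i$ be the number of units of $\cB$ in $\cD_i$, and let $n_i^j$ be the same number with unit $j$ left out. Let $\Delta_j$ be the change in $\cH$ when $\xi_j$ is replaced by $\xi_j+v$.

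\emph{Detailed balance.} For $i<r$ define
\[
X_i=\sum_{j\in\cB}\frac{\mathbf 1\{\xi_j\in\cD_i\}}{n_{i+1}^j+1}\,\min\bigl(e^{-\beta\Delta_j},e^\beta\bigr).
\]
Under $\rho^j$ the conditional density of $\xi_j$ is proportional to $e^{-\beta\cH}$. Translation by $v$ therefore gives
\[
\E_{\rho^j}\frac{\mathbf 1\{\xi_j\in\cD_i\}\,e^{-\beta\Delta_j}}{n_{i+1}^j+1}
=\E_{\rho^j}\frac{\mathbf 1\{\xi_j\in\cD_{i+1}\}}{n_{i+1}^j+1}.
\]
In every configuration, the fractions on the right have sum over $j$ at most $1$. Replacing $\rho$ by $\rho^j$ and back, we get $\E_\rho X_i\le e^\beta\omega+1+\omega\le3$. Hence
\begin{equation}\label{eq:X}
X_i\le e^{\beta\delta^2}\qquad\text{for all }a,b\in\cN\text{ and all }i<r,
\end{equation}
except with probability $3r|\cN|^2e^{-\beta\delta^2}\le\delta$. From now on, fix a configuration that satisfies~\eqref{eq:X} and the conclusion of Lemma~\ref{lem:trans}. This fixes $U$ and $V$.

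\emph{One step.} As a function of $\xi_j$, the loss $\Phi$ equals $\log\E_{Q_j}\cosh(\xi_j\cdot x)$ plus a concave function. So the Hessian of $\cH$ in $\xi_j$ is at most $2+\lambda\le3$. For $\xi_j\in\cD_i$, Lemma~\ref{lem:trans} and the definition of $\cD_i$ give
\begin{align*}
\Delta_j&\le v\cdot\bigl(\nabla U(\xi_j)+\lambda\xi_j\bigr)+\tfrac32\delta^2\\
&\le v\cdot\nabla V(a_i)+10\delta^2+10\delta/r+\tfrac32\delta^2\\
&\le V(a_{i+1})-V(a_i)+14\delta^2 .
\end{align*}
The last expression is at least $-1$, so the truncation in $X_i$ does not affect the resulting lower bound on $X_i$. By~\eqref{eq:X},
\[
n_i\le(n_{i+1}+1)\exp\bigl(\beta[V(a_{i+1})-V(a_i)+15\delta^2]\bigr).
\]

\emph{The whole segment.} Iterate this bound, using $15r\delta^2\le45R\delta$, $V(a_i)-V(a)\le12R$ and $n_r\le2k$. The result is
\begin{equation}\label{eq:chain}
n_0\le re^{13\beta R}+2k\exp\bigl(\beta[V(b)-V(a)+45R\delta]\bigr).
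\end{equation}
This holds for all pairs, so we may take $b$ to minimize $V$ on $\cN$. Call $a$ \emph{high} if $V(a)>V(b)+46R\delta$. By~\eqref{eq:chain}, the number of units that have a high type is at most
\[
|\cN|\bigl(re^{13\beta R}+2ke^{-\beta R\delta}\bigr)\le\delta k .
\]

Apply Lemma~\ref{lem:net}(a) to a global minimizer of $V$. With Lemma~\ref{lem:trans} this gives $V(b)\le\min V+6\delta+\lambda R\delta=\min V+9\delta$. A unit of a type $a$ that is not high therefore satisfies
\[
U(\xi_j)\le V(a)+7\delta\le\min V+50R\delta=\min V+150\lambda ,
\]
and is not trapped. By Lemma~\ref{lem:net}(b), the expected fraction of units with no type is at most $2\delta$.
\end{proof}

In other words, a barrier can hold back only about $e^{13\beta R}$ units of the group, and the group is much larger than that.

\section{Learning dynamics in the thermodynamic limit}\label{sec:dyn}
\subsection{Local equilibrium}
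Let $\rho_t$ be the law of $\Theta_t$ given the training sample, and let
\[
I_t=\int|\nabla\log(\rho_t/\pi)|^2\,d\rho_t .
\]
Let $J_t$ be the set of trapped units at time $t$. In the next lemma, expectations are conditional on the sample.

\begin{lem}\label{lem:diss}
We have $\int_0^\infty I_t\,dt\le C\beta^2N$. Whenever $I_t<\infty$,
\[
\frac{\E|J_t|}{n}\le C\delta+e^{C_1\beta R}\sqrt{I_t/N},\qquad
\E|\nabla_\eta\cH(\Theta_t)|^2\le\tau^2I_t+4\tau N ,
\]
where $C_1$ depends only on $\kappa$.
\end{lem}
\begin{proof}
For fixed $N$, the function $\cH$ is smooth with bounded Hessian. All mobilities are at least $1$, so the entropy dissipation formula gives $\tau\int_0^\infty I_t\,dt\le D(\gamma\|\pi)$. Since $\Phi\ge0$, we have $D(\gamma\|\pi)\le\beta\E_\gamma\Phi$. Since $\E_\gamma F_\Theta(s)\ge0$ for every $s$,
\[
\E_\gamma\Phi\le\log\E_\gamma Z=N\log2+n\sigma^2+N\sigma^2/2 .
\]
This proves the first claim.

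Let $\omega_j=\TV(\rho_t,\rho_t^j)$, where $\rho_t^j$ is obtained by resampling $\xi_j$ from $\pi_j$. Apply Lemma~\ref{lem:bulk}(b) to the conditional law of $\xi_j$, then use Pinsker's inequality and sum over $j$. This gives $\sum_j\omega_j^2\le e^{C\beta R}I_t$.

Split the hidden layer into sets $\cB$ of sizes between $k$ and $2k$. For $j\in\cB$, the laws $\rho_t$ and $\rho_t^j$ have the same marginal outside $\cB$. So $\omega_j$ is the mean total variation distance between their conditional laws on $\cB$. By Markov's inequality, the conditional law of $\rho_t$ violates~\eqref{eq:loc} with probability at most $e^\beta\sum_{j\in\cB}\omega_j$. The matrix outside $\cB$ fails to be regular with probability at most $e^{-N/2}$. In all other cases Proposition~\ref{prop:block} applies. Hence
\[
\frac{\E|J_t|}{n}\le C\delta+e^{-N/2}+\frac{2ke^\beta}{n}\sum_j\omega_j ,
\]
and the Cauchy--Schwarz inequality gives the second claim.

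For the third, expand the square and integrate by parts:
\[
I_t\ge\E|\nabla_\eta\log\rho_t+\beta\nabla_\eta\cH|^2\ge\beta^2\E|\nabla_\eta\cH|^2-2\beta\sum_i\E\,\partial_{\eta_i}^2\cH .
\]
It remains to note that $\partial_{\eta_i}^2\cH=\operatorname{Var}_Q(s_i)+\lambda\le2$.
\end{proof}

\subsection{Global convergence}
Define the defect per site in the Pythagorean inequality by
\[
\Gamma(\Theta)=\frac1N\sup_{\Theta_*}\Bigl[D(P\|Q_\Theta)+D(Q_\Theta\|Q_{\Theta_*})-D(P\|Q_{\Theta_*})-\frac\lambda2|\Theta_*|^2\Bigr]_+ .
\]
The supremum runs over all RBMs with $n$ hidden units. Smaller machines are included by adding null units. Note that $\Gamma$ involves the true distribution $P$, whereas training sees only $\hat P$.

\begin{thm}\label{thm:main}
For every $\kappa>0$ there are $\lambda_0,C>0$ with the following property. Assume~\eqref{eq:par}, and let $P$ be any distribution on $\{\pm1\}^N$. There is a deterministic set $\cT\subset[0,\infty)$ of Lebesgue measure at most $T=e^{C/(\lambda\tau)}$ such that
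\[
\E\,\Gamma(\Theta_t)\le C\lambda\qquad\text{for all }t\notin\cT .
\]
The expectation is over the sample, the initial condition and the noise.
\end{thm}
\begin{proof}
Let $\cT$ be the set of times at which the mean of $I_t$ over the sample exceeds $\delta^2e^{-2C_1\beta R}N$. By Lemma~\ref{lem:diss}, its measure is at most $e^{C/(\lambda\tau)}$. For $t\notin\cT$, the same lemma and Jensen's inequality give
\begin{equation}\label{eq:good}
\E|J_t|\le C\delta n,\qquad \E|\nabla_\eta\cH|^2\le5\tau N .
\end{equation}

Write $Q=Q_{\Theta_t}$ and $Q_*=Q_{\Theta_*}$. The partition functions cancel in the combination
\begin{equation}\label{eq:pyth}
D(P\|Q)+D(Q\|Q_*)-D(P\|Q_*)=(\E_Q-\E_P)(F_{\Theta_t}-F_{\Theta_*}).
\end{equation}
Define $U^P,V^P$ like $U,V$, with $P$ in place of $\hat P$, and put $u=\E_Ps-\E_Qs$. By~\eqref{eq:pyth}, the bracket in $\Gamma$ equals
\[
\sum_j\bigl(U^P(\xi_j)-V^P(\xi_{*j})\bigr)+(\eta-\eta_*)\cdot u-\tfrac\lambda2|\eta_*|^2 .
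\]
For every $\Theta_*$, this is at most
\begin{equation}\label{eq:split}
\sum_j\bigl(U^P(\xi_j)-\min V^P\bigr)+\frac{|u+\lambda\eta|^2}{2\lambda}.
\end{equation}
We have $u+\lambda\eta=\nabla_\eta\cH+\E_Ps-\E_{\hat P}s$. So the last term has mean at most $5\sigma^2N+N/(M\lambda)\le C\lambda N$.

For the sum, write $\Xi_t=A+G$ as in Lemma~\ref{lem:bulk}(a). For every $s$,
\[
\sum_j|\phi(\xi_j\cdot x)-\phi(A_j\cdot x)|\le\sum_j|G_j\cdot x|\le\sqrt{2n}\,\|G\|_\op .
\]
Let $\varepsilon_M=\sup_{|a|\le R}|U^P(a)-U(a)|$. Symmetrization and the contraction inequality~\cite{LT} give $\E\varepsilon_M\le CR/\sqrt M\le C\lambda$. Both $V$ and $V^P$ attain their minima in $|a|\le R$. Hence replacing $U^P,V^P$ by $U,V$ changes the sum in~\eqref{eq:split} by at most $2n\varepsilon_M+2\sqrt{2n}\,\|G\|_\op$.

After this replacement, a unit that is not trapped contributes at most $150\lambda$. A trapped unit contributes at most $5R+\E_Q|G_j\cdot x|$, because $\min V\ge-3R$ and $U(\xi_j)\le\E_Q|\xi_j\cdot x|$. The sum in~\eqref{eq:split} is therefore at most
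\[
150\lambda n+5R|J_t|+2n\varepsilon_M+3\sqrt{2n}\,\|G\|_\op .
\]
This quantity is nonnegative. By~\eqref{eq:good} and $R\delta=3\lambda$, its mean is at most $C\lambda N$.
\end{proof}

For competitors with $|\Theta_*|^2\le\Lambda N$, we obtain~\eqref{eq:intro} with mean error $(C+\Lambda/2)\lambda$ per site. The set $\cT$ may depend on $P$ and $N$, but the bound $T$ does not. A time drawn uniformly from $[0,T/\lambda]$ avoids $\cT$ with probability at least $1-\lambda$.

\section{Clustered data}\label{sec:data}
For two laws on $\{\pm1\}^N$, let $\bar d$ be the smallest expected fraction of differing sites over all couplings. Let $P_m$ be the product law with mean $m\in[-1,1]^N$, and let $\mathcal M_K$ be the set of mixtures of $K$ product laws. A sequence of data distributions $P=P^{(N)}$ is \emph{clustered} if
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\bar d(P^{(N)},\mathcal M_K)=0 .
\]
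Since $\bar d(P_m,P_{m'})\le|m-m'|/(2\sqrt N)$, this class contains all mixtures, with any number of components, whose mean vectors lie in a subspace of bounded dimension. These include the synthetic data of~\cite{DFF}. Curved latent spaces are also allowed: it suffices that $m/\sqrt N$ be a uniformly Lipschitz function of a point in a fixed finite-dimensional ball.

Fix any functions $\tau(\lambda)$ and $M(\lambda)$ that satisfy~\eqref{eq:par}, and write $Q_t=Q_{\Theta_t}$. We call a nonnegative quantity $X(\Theta_t)$ \emph{negligible} if
\[
\lim_{\lambda\to0}\ \limsup_{N\to\infty}\ \sup_{t\notin\cT}\ \E X(\Theta_t)=0 .
\]

\subsection{Machines with a flat free energy}
Let $\cP$ be a partition of the visible sites into at most $K$ parts. Let $p_b$ be the fraction of sites in part $b$, and $\bar s_b$ the average of $s$ over that part. Let $h_2$ be the binary entropy and $S(m)=h_2((1+m)/2)$. Define
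\[
z_\cP(s)=(\sqrt{p_b}\,\bar s_b)_b,\qquad\Sigma_\cP(s)=\sum_bp_bS(\bar s_b).
\]
The entries of $z_\cP$ are the coordinates of $s/\sqrt N$ along an orthonormal system, so $|z_\cP|\le1$. Let $\cF_K$ be the set of all functions
\[
f=-\Sigma_\cP\qquad\text{or}\qquad f=-\Sigma_\cP+\cos(u\cdot z_\cP-\varphi),\qquad |u|\le1,\ \varphi\in\R .
\]
The weight $e^{-N\Sigma_\cP}$ cancels the entropy of the block magnetizations to leading order. The next lemma realizes it, and its perturbations, by RBMs. The piecewise linear fit of the entropy is taken from~\cite{DF}.

\begin{lem}\label{lem:flat}
For all $K$ and $\varepsilon>0$ there is $\Lambda$ such that the following holds for large $N$. For every $f\in\cF_K$ there is an RBM $\Theta_*$ with at most $\varepsilon N$ hidden units, with $|\Theta_*|^2\le\Lambda N$, and with $F_{\Theta_*}-Nf$ within $\varepsilon N$ of a constant.
\end{lem}
\begin{proof}
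Write $z=z_\cP$ and
\[
-\Sigma_\cP=\sum_bp_b\bigl(-S(\bar s_b)-\tfrac12\bar s_b^2\bigr)+\tfrac12|z|^2 .
\]
Each term of the sum is convex, because $-S''\ge1$. Expand $|z|^2$ in an orthonormal basis whose first vector is parallel to $u$. The function $\ell\mapsto\ell^2/2+\cos(|u|\ell-\varphi)$ is convex too. So $f$ is a sum of at most $2K$ convex functions, each of a single variable $\ell=w\cdot s/\sqrt N$ with $|w|=1$.

Interpolate these functions linearly on a fine grid. For the entropy terms use a grid in $\bar s_b$, and note that $p_b|\bar s_b-\ell_0|=\sqrt{p_b}\,|z_b-\sqrt{p_b}\,\ell_0|$. Up to a constant and an error $\varepsilon/2$, the function $f$ is then a sum of at most $L$ terms of the form $q\ell$ or $q|\ell-\ell_0|$. Here $0\le q\le L$, $|\ell_0|\le1$, and $L$ depends only on $K$ and $\varepsilon$.

The terms $Nq\ell$ are given exactly by a visible bias of norm at most $L^2\sqrt N$. For a term $Nq|\ell-\ell_0|$, use $\lfloor Nq/\nu\rfloor$ hidden units equal to $\nu(w,\ell_0)$. Since $|\phi(t)-|t||\le1$, the error is at most $NL/\nu+2\nu$. Taking $\nu=4L^2/\varepsilon$ proves the lemma.
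\end{proof}

These machines contain units with equal weights and different thresholds. Their hidden biases are thus transverse to the modes of $W$, as anticipated in~\cite{DFF}.

For a law $\mu$ with Shannon entropy $\Ent(\mu)$, define
\[
\Delta_\cP(\mu)=\E_\mu\Sigma_\cP-\Ent(\mu)/N .
\]
Let $\mu^\cP$ be the law obtained by drawing $s$ from $\mu$ and then redrawing all sites independently, with mean $\bar s_b$ in part $b$.

\begin{lem}\label{lem:def}
\textup{(a)} For every $\mu$, we have $2\,\bar d(\mu,\mu^\cP)^2\le\Delta_\cP(\mu)+K\log(N+1)/N$.

\textup{(b)} Suppose that $\bar d(P,\mathcal M_K)\le\varepsilon\le1/2$. Then there is a partition into at most $\lceil1/\varepsilon\rceil^K$ parts, all of whose refinements $\cP$ satisfy $\Delta_\cP(P)\le3h_2(\varepsilon)$.
\end{lem}
\begin{proof}
(a) Marton's inequality~\cite{Marton} states that $2N\bar d(\mu',P_m)^2\le D(\mu'\|P_m)$ for every law $\mu'$. Apply it to $\mu'=\mu(\cdot\mid\bar s)$ and to the product law with means $\bar s_b$. The divergence equals $N\Sigma_\cP-\Ent(\mu')$. Now average over $\bar s$, which takes at most $(N+1)^K$ values.

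(b) Take $P'=\sum_cw_cP_{m^c}$ with $\bar d(P,P')\le\varepsilon$. Partition the sites so that each $m^c$ varies by at most $2\varepsilon$ on each part, and let $\cP$ be a refinement. The function $t\mapsto h_2(\min(t,1)/2)$ is a concave modulus of continuity for $S$. Hence $\E_P\Sigma_\cP\le\E_{P'}\Sigma_\cP+h_2(\varepsilon)$. By concavity of $S$ and of $\Ent$,
\[
\E_{P'}\Sigma_\cP\le\sum_cw_c\frac1N\sum_iS(m_i^c)+h_2(\varepsilon)\le\frac{\Ent(P')}N+h_2(\varepsilon).
\]
Finally $\Ent(P')\le\Ent(P)+Nh_2(\varepsilon)$, because the set of differing sites in an optimal coupling has entropy at most $Nh_2(\varepsilon)$.
\end{proof}

\subsection{The data that are learned}
\begin{thm}\label{thm:learn}
Let $\kappa>0$. The distance $\bar d(P,Q_t)$ is negligible if and only if the sequence $P$ is clustered. In that case $D(P\|Q_t)/N$ is negligible as well.
\end{thm}
\begin{proof}
Suppose first that $\bar d(P,Q_t)$ is negligible. By Lemmas~\ref{lem:bulk} and~\ref{lem:few}, with probability at least $1-e^{-N/2}$ we have $\bar d(Q_t,\mathcal M_K)\le C\sigma$, where $K$ depends on $\lambda$ but not on $N$. Since $\sigma\to0$ with $\lambda$, the triangle inequality shows that $P$ is clustered.

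For the converse, write $Q=Q_t$ and define
\[
X_K=\sup_{f\in\cF_K}\Bigl[\frac{D(P\|Q)+\Ent(P)-\Ent(Q)}N+(\E_P-\E_Q)f\Bigr]_+ .
\]
The numerator equals $(\E_Q-\E_P)F_{\Theta_t}$. By~\eqref{eq:pyth} and Lemma~\ref{lem:flat}, for every $\varepsilon\le\kappa$ and large $N$,
\[
X_K\le\Gamma(\Theta_t)+\tfrac\lambda2\Lambda(K,\varepsilon)+2\varepsilon .
\]
By Theorem~\ref{thm:main}, $X_K$ is negligible for every fixed $K$.

Now let $P$ be clustered and fix $\varepsilon>0$. We make three choices in order. All bounds are for large $N$, and all constants are independent of $N$ and $\lambda$.
\begin{enumerate}
\item By Lemma~\ref{lem:def}(b), choose a partition $\cP_0$ with at most $K_0$ parts and $\Delta_{\cP_0}(P)\le\varepsilon^2$.
\item Choose $\varepsilon'\le\varepsilon^2$ with the following property. If the characteristic functions of two laws on the unit ball of $\R^{K_0}$ differ by at most $3\varepsilon'$ on $|u|\le1$, then the laws are within Wasserstein-$1$ distance $\varepsilon$. Such an $\varepsilon'$ exists by compactness, since these characteristic functions are analytic.
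\item Choose a refinement $\cP_1$ of $\cP_0$ with at most $K_1$ parts and $\Delta_{\cP_1}(P)\le\varepsilon'$.
\end{enumerate}

Write $X=X_{K_1}$. Taking $f=-\Sigma_{\cP_0}$ in its definition gives
\begin{equation}\label{eq:first}
D(P\|Q)/N+\Delta_{\cP_0}(Q)\le\varepsilon^2+X .
\end{equation}
By Lemma~\ref{lem:def}(a), $\Delta_{\cP_0}(Q)\ge-o(1)$. As $\varepsilon$ is arbitrary, $D(P\|Q)/N$ is negligible.

Since $\cP_1$ refines $\cP_0$, every linear form $u\cdot z_{\cP_0}$ equals $u'\cdot z_{\cP_1}$ for some $u'$ with $|u'|=|u|$. We may therefore take $f=-\Sigma_{\cP_1}+\cos(u\cdot z_{\cP_0}-\varphi)$. Using $\Delta_{\cP_1}(Q)\ge-o(1)$, we get
\[
(\E_P-\E_Q)\cos(u\cdot z_{\cP_0}-\varphi)\le\varepsilon'+X+o(1)\qquad\text{for all }|u|\le1,\ \varphi\in\R .
\]

Consider the event $X\le\varepsilon'$, whose complement has negligible probability. On this event, the laws of $z_{\cP_0}$ under $P$ and $Q$ are within distance $\varepsilon$, by the choice of $\varepsilon'$. Hence $\bar d(P^{\cP_0},Q^{\cP_0})\le\varepsilon$. Lemma~\ref{lem:def}(a) and~\eqref{eq:first} give $\bar d(P,P^{\cP_0})\le\varepsilon$ and $\bar d(Q,Q^{\cP_0})\le2\varepsilon$. Thus $\bar d(P,Q)\le4\varepsilon$.
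\end{proof}

\subsection{States and clusters}
The RBM is a mixture of product states with magnetizations $m(h)$. We can now compare this mixture with that of the data.

\begin{cor}\label{cor:states}
Let $P=\sum_{c=1}^Kw_cP_{m^c}$ with $K$ fixed; the weights and the centres may depend on $N$. Draw $h$ from the trained machine. It can be coupled with a label $c$ of law $(w_c)$ so that both
\[
\frac1N\,\E\,|m(h)-m^c|_1\qquad\text{and}\qquad
\frac1{\sqrt N}\,\E\,\bigl|m(h)-\tanh\bigl(W\tanh(W^Tm(h)-\theta)-\eta\bigr)\bigr|
\]
are negligible.
\end{cor}
\begin{proof}
Both quantities are at most $2$, so we may assume that $\Xi_t$ is regular. Let $\tilde m(h)$ be the approximation to $m(h)$ given by Lemma~\ref{lem:few}. It takes at most $K'$ values, with $K'$ independent of $N$.

Couple $s\sim Q_t$ and $s'\sim P$ optimally. Then draw $h$ given $s$, and $c$ given $s'$. The sign vector $e$ of $\tilde m(h)-m^c$ takes at most $KK'$ values. For each fixed value, $|e\cdot(s-m(h))|$ and $|e\cdot(s'-m^c)|$ have mean at most $\sqrt N$. Writing $|\tilde m(h)-m^c|_1=e\cdot(\tilde m(h)-m^c)$, we obtain
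\[
\frac1N\,\E\,|m(h)-m^c|_1\le2\,\bar d(P,Q_t)+C\sigma+\frac{2KK'}{\sqrt N}.
\]
This is negligible by Theorem~\ref{thm:learn}.

Regularity also gives $\|W\|_\op\le CR$ and $\|W\|_F\le C\sigma\sqrt N$. By conditional independence within each layer, both $W^T(s-m(h))$ and $W(h-\tanh(W^Ts-\theta))$ have mean squared norm at most $\|W\|_F^2$. Since $\tanh$ is $1$-Lipschitz, the second quantity is at most $(1+\|W\|_\op)\|W\|_F/\sqrt N\le CR\sigma$. This tends to $0$ with $\lambda$.
\end{proof}

Suppose that the centres are separated by $\ell_1$ distances of order $N$. Then the states near $m^c$ have total weight $w_c$ up to a negligible error, and the remaining states have negligible total weight. This holds for the single machine obtained at time $t$, with no averaging over times or training runs.

\section{Discussion}
We have obtained three results for noisy training with layers of proportional sizes.
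\begin{itemize}
\item \textbf{(i) Global convergence.} For arbitrary data, the machine is at most times an approximate information projection of the data on the RBMs of bounded norm. The training time and the sample size do not depend on the dimension.
\item \textbf{(ii) A characterization of what is learned.} In the limit considered, the data that are reproduced are exactly the clustered ones. Any ratio $\kappa>0$ suffices.
\item \textbf{(iii) A mechanism for the covering.} A missing cluster, a wrong weight or a spurious state puts many hidden units well above the minimum of the potential $V$. Detailed balance for single units rules this out.
\end{itemize}

The results have clear limits. The bound $T$ and the least admissible $N$ are exponential in a large power of $1/\lambda$, so the theorems describe the thermodynamic limit and do not give practical hyperparameters. The accuracy is per site, and we claim nothing in total variation. The converse in Theorem~\ref{thm:learn} concerns a weight decay that stays fixed as $N\to\infty$. We have proved the end point predicted in~\cite{DFF}, but not the effective equations proposed there for the trajectory.

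Of the two obstacles identified in~\cite{DF}, the trapping of hidden units is removed by the noise. Slow sampling is avoided in the Appendix by a dedicated sampler. We do not know whether the same conclusions hold without injected noise, or with persistent Gibbs chains. Deep Boltzmann machines also need a new argument, since their visible energy is no longer a sum over hidden units.

\appendix
\section{Discrete time and sampled gradients}
Take $\alpha=1/N$, and fix $\lambda,\tau,M$ and a time $t\le T/\lambda$. Consider the Euler scheme for~\eqref{eq:sde} with $\lceil tN^4\rceil$ equal steps. At each step, replace the model average in the gradient by an average over $N^2$ independent samples from the current machine.

\begin{prop}
The scheme can be simulated in time polynomial in $N$, with a degree depending on $\lambda$ and $\kappa$, so that its output is within total variation distance $o(1)$ of $\Theta_t$. In particular, the statement on $\bar d$ in Theorem~\ref{thm:learn}, and Corollary~\ref{cor:states}, hold for its output.
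\end{prop}
\begin{proof}
Suppose first that the samples are exact. The discrete form of the proof of Lemma~\ref{lem:bulk}(a) gives $\Xi=A+G$ at each step. Here $|A_j|\le R$, and $G$ has i.i.d.\ centred Gaussian entries of variance at most $2\sigma^2$. The same argument applies to each $\eta_i$, so $\E|\Theta|^2\le CR^2N$.

Since $|\nabla_\Theta F_\Theta|^2\le2n+N$, the gradient $\nabla\cH$ is $CN$-Lipschitz, and its estimate has variance at most $C/N$. During one step, the usual continuous interpolation of the scheme has mean squared displacement at most $CN^{-3}$. Its drift thus differs from $-\nabla\cH$ by $C/N$ in mean square. By Girsanov's theorem, its relative entropy with respect to the diffusion is at most $Ct/(\tau N)$.

To produce the samples we use Theorem 1.1 of~\cite{KLR}. It concerns an Ising model on $N'$ spins with arbitrary fields and interaction matrix $\mathsf J$. Suppose that $d_+$ eigenvalues of $\mathsf J$ exceed $1/2$, and that the negative eigenvalues sum to $-\ell_-$. Then one can sample within total variation distance $\varepsilon$ in time $(\|\mathsf J\|_\op N'\log(1/\varepsilon))^{O(1+d_+)}e^{O(\ell_-)}$.

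The RBM is the Ising model with
\[
\mathsf J=\tfrac14\mathrm{Id}+\begin{pmatrix}0&W\\W^T&0\end{pmatrix}.
\]
With probability $1-o(1)$, at all steps $W$ is the sum of a matrix of Frobenius norm at most $CR$ and a matrix of operator norm at most $1/8$. Then $\|\mathsf J\|_\op\le CR$, and at most $CR^2$ eigenvalues lie outside $[0,1/2]$. Stop the algorithm if these two spectral bounds fail, and otherwise sample with $\varepsilon=N^{-7}$. There are $O(N^6)$ samples, so their total error is $o(1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Smolensky} P. Smolensky. Information processing in dynamical systems: foundations of harmony theory. In \emph{Parallel Distributed Processing}, vol.~1. MIT Press, 1986.
\bibitem{CD} G. E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Comput.} 14, 2002.
\bibitem{PCD} T. Tieleman. Training restricted Boltzmann machines using approximations to the likelihood gradient. \emph{ICML}, 2008.
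\bibitem{DFF} A. Decelle, G. Fissore, C. Furtlehner. Thermodynamics of restricted Boltzmann machines and related learning dynamics. \emph{J. Stat. Phys.} 172, 2018. arXiv:1803.01960.
\bibitem{DF} A. Decelle, C. Furtlehner. Exact training of restricted Boltzmann machines on intrinsically low dimensional data. \emph{Phys. Rev. Lett.} 127, 2021. arXiv:2103.10755.
\bibitem{XKZ} Y. Xu, F. Krzakala, L. Zdeborov\'a. Learning with restricted Boltzmann machines: asymptotics of AMP and GD in high dimensions. arXiv:2505.18046.
\bibitem{KP} Y. Khoo, J. Pan. Understanding gradient dynamics of restricted Boltzmann machines for variational inference. arXiv:2612.05267.
\bibitem{Cascade} D. Bachtis, G. Biroli, A. Decelle, B. Seoane. Cascade of phase transitions in the training of energy-based models. arXiv:2405.14689.
\bibitem{Spherical} T. Tulinski, S. Cocco, R. Monasson, J. Fernandez-de-Cossio-Diaz. Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031.
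\bibitem{Ping} W. Ping, Q. Liu, A. Ihler. Learning infinite RBMs with Frank--Wolfe. \emph{NIPS}, 2016.
\bibitem{EBM} C. Domingo-Enrich, A. Bietti, E. Vanden-Eijnden, J. Bruna. On energy-based models with overparametrized shallow neural networks. arXiv:2104.07531.
\bibitem{Dual} C. Domingo-Enrich, A. Bietti, M. Gabri\'e, J. Bruna, E. Vanden-Eijnden. Dual training of energy-based models with overparametrized shallow neural networks. arXiv:2107.05134.
\bibitem{MMN} S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
\bibitem{NWS} A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem{Chizat} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem{CRW} F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
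\bibitem{Nitanda} A. Nitanda. Improved particle approximation error for mean field neural networks. arXiv:2405.15767.
\bibitem{CM} I. Csisz\'ar, F. Mat\'u\v{s}. Information projections revisited. \emph{IEEE Trans. Inf. Theory} 49, 2003.
\bibitem{Holley} R. Holley. Free energy in a Markovian model of a lattice spin system. \emph{Commun. Math. Phys.} 23, 1971.
\bibitem{GPV} M. Z. Guo, G. C. Papanicolaou, S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. \emph{Commun. Math. Phys.} 118, 1988.
\bibitem{LSD} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.
\bibitem{Kesten} H. Kesten. On the number of self-avoiding walks. \emph{J. Math. Phys.} 4, 1963.
\bibitem{Eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.
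\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{BP} G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
\bibitem{Marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory} 32, 1986.
\bibitem{KLR} F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. \emph{COLT}, 2022. arXiv:2202.08907.
\end{thebibliography}
\end{document}
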